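# Exact Steady-State Policy Synthesis with a Discounted Reward Is EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Steady-state constraints on a Markov decision process (MDP) can be decided by a linear programme of polynomial size, even together with a long-run average reward and an $\omega$-regular property given by a deterministic automaton. A discounted reward on its own can also be optimized by such a programme. We show that their combination is intractable. For every fixed rational discount factor in $(0,1)$, it is EXPTIME-hard to decide whether some policy satisfies a given list of steady-state constraints and meets a threshold on a single expected discounted reward. The result concerns exact thresholds, and the number of steady-state constraints is part of the input. We prove a matching upper bound for general MDP and general policies. It allows any number of discount factors, a long-run average reward, and a probabilistic constraint given by a deterministic Rabin automaton. The same proofs show that constrained MDP with two fixed discount factors, and the threshold problem for MDP with a finite horizon written in binary, are EXPTIME-complete.

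## 1 Introduction

**Markov decision processes** describe an agent whose actions have random effects [Puterman, 1994]. Many requirements on the agent are linear in the expected number of times that each action is used. Several of them can then be imposed at once by adding rows to one linear programme (LP).

**Long-run and discounted properties.** Křetínský [2021] carries this out for three kinds of requirements: a formula of Linear Temporal Logic (LTL) that must hold with a given probability, bounds on the steady-state distribution, and a bound on the long-run average reward. The LP is polynomial in the MDP and in the automaton for the formula.

Steady-state frequencies and average rewards ignore every finite prefix of a run, so they do not measure what it costs to reach the desired regime. The standard measure of that cost is a discounted reward, and the paper closes by naming discounted and finite-horizon rewards as possible extensions. Discounted MDP have a small LP of their own [Altman, 1999], so one might expect that the two programmes can be merged.

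**Our contribution.** We prove that no such programme can be constructed in polynomial time, and we determine the complexity of the combined problem.

- For every fixed rational discount factor in $(0,1)$, exact satisfiability of steady-state constraints together with **one** discounted reward is EXPTIME-hard (Theorem 2). No temporal formula or average reward is needed. The number of steady-state constraints grows with the input. Since $\mathrm P\ne\mathrm{EXPTIME}$, the intractability is unconditional.
- Satisfiability is in EXPTIME for arbitrarily many discounted rewards with different discount factors, combined with steady-state constraints, an average reward and a deterministic Rabin automaton (Theorem 1).
- Achievability of several discounted objectives with individual discount factors is EXPTIME-complete, already for the factors $1/2$ and $1/8$ (Corollary 1). So is the threshold problem for a single finite-horizon reward with a binary horizon (Corollary 2).

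With discount factor $1/2$, the effect of step $t$ is of order $2^{-t}$, so an input of polynomial length appears able to refer only to polynomially many steps. Our reduction makes the optimal policy perform repeated squaring. This creates a deadline at an exponentially late time, and the steps before the deadline simulate a Turing machine. We arrange that all other contributions to the optimal value cancel, so that a short threshold detects the machine's answer.

### 1.1 Related Work

*Steady-state constraints* were studied by Akshay et al. [2013], Velasquez [2019] and Atia et al. [2020]. The combination with LTL and average rewards for unrestricted policies is due to Křetínský [2021] and is implemented by Bals et al. [2023]. Kalagarla et al. [2020] optimize a discounted reward under an LTL specification.

*Mixed criteria* have a longer history. Krass et al. [1992] show that a weighted sum of a discounted and an average reward need not have an optimal policy. Feinberg and Shwartz [1994; 1995] prove that eventually stationary policies suffice for several discount factors, also under constraints. Chatterjee et al. [2013] show that achievability with one discount factor per objective is decidable. Bahmani et al. [2026] optimize an unconstrained sum in polynomial time when the factors are suitably spaced. We know of no earlier superpolynomial lower bound for the constrained problem with fixed factors and unrestricted policies. Our upper bound combines the lexicographic argument of Feinberg and Shwartz with facial reduction [Borwein and Wolkowicz, 1981] and with rounding in the style of Frank and Tardos [1987].

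For *finite horizons* in binary, Balaji et al. [2019] answer a question of Papadimitriou and Tsitsiklis [1987] by showing that it is EXPTIME-complete to decide whether a given first action is optimal. That problem compares two optimal values. We need to compare one optimal value with a short rational number, which their result does not cover.

Our reduction uses three known devices. Signed numbers are represented by differences of values [Balaji et al., 2019; Piribauer and Baier, 2020]. A stack is stored in one rational number [Siegelmann and Sontag, 1995]. Convex constraints perform repeated squaring, as in semidefinite programming [Tarasov and Vyalyi, 2008]. The new ingredients are the two cancellation arguments in Lemmas 1 and 2.

## 2 Preliminaries

### 2.1 Basic Definitions

**Markov decision processes.** An MDP $\mathcal G=(S,A,\mathit{Act},\delta,\hat s,\nu)$ has finite sets of states $S$ and actions $A$, and an initial state $\hat s$. The nonempty sets $\mathit{Act}(s)$ partition $A$. Action $a$ leads to state $s'$ with rational probability $\delta(a)(s')$. The set $\nu(s)$ contains the atomic propositions true in $s$. For a function $v$ on states, we write $\delta(a)v=\sum_{s'}\delta(a)(s')v(s')$.

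**Policies.** A policy $\sigma$ maps each finite history to a distribution over the actions enabled in its last state. It induces a probability measure $\mathbb P^\sigma$ with expectation $\mathbb E^\sigma$. The state and action at time $t=0,1,\dots$ are $S_t$ and $A_t$. Unless stated otherwise, policies may use randomization and unbounded memory.

**End components.** An end component is a nonempty, strongly connected set of states and actions that contains an action of each of its states and all successors of its actions. Under every policy, the states and actions occurring infinitely often almost surely form an end component [Baier and Katoen, 2008].

### 2.2 Specifications

We consider four kinds of constraints. All numbers are rational and written in binary.

**$\omega$-regular constraint.** The run is accepted by a given deterministic Rabin automaton with probability at least $\theta$.

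**Steady-state constraints.** A triple $(p,\ell,u)$ requires that the lower and upper limits of $\frac1T\sum_{t<T}\mathbb P^\sigma[p\in\nu(S_t)]$ lie in $[\ell,u]$.

**Long-run average reward.** For $r:A\to\mathbb Q$ and a threshold $R$, we require
$$\mathbb E^\sigma\Big[\liminf_{T\to\infty}\tfrac1T\sum_{t<T}r(A_t)\Big]\ge R .$$

**Discounted rewards.** A triple $(r,\lambda,R)$ with $0<\lambda<1$ requires
$$\mathbb E^\sigma\Big[\sum_{t\ge0}\lambda^t r(A_t)\Big]\ge R .$$

## 3 Problem Statement and Examples

> **Mixed satisfiability.** The input is an MDP, an $\omega$-regular constraint, a long-run average reward constraint, and finite lists of steady-state and discounted constraints. Decide whether one policy satisfies all of them.

Two examples show what changes when a discounted reward is added.

**Example 1.** State $s$ has a self-loop with reward $1$ and an action leading to an absorbing state $s'$. All other rewards are $0$. Require frequency $1$ for $s'$. By leaving $s$ late, a policy obtains a discounted reward arbitrarily close to $1/(1-\lambda)$, but it cannot obtain this value. Hence the set of achievable vectors need not be closed. △

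**Example 2.** State $s$ has actions *work* and *idle*, and both stay in $s$ with probability $\lambda$. Otherwise *work* moves to an absorbing goal and *idle* moves to another absorbing state. The only nonzero reward is $-(1-\lambda^2)$, for *work*. The cheapest way to give the goal a prescribed frequency $x$ is to work as late as possible. Working from time $n$ on yields frequency $\lambda^n$ and discounted reward $-\lambda^{2n}$. The optimal reward is therefore $-x^2$ when $x$ is a power of $\lambda$, and is linear between these points. Thus one state can square a number, and the trade-off curve has infinitely many vertices. △

## 4 Steady-State Policy Synthesis with Discounted Rewards

**Theorem 1.** *Mixed satisfiability, with the $\omega$-regular constraint given by a deterministic Rabin automaton, is in EXPTIME.*

*Proof sketch.* Appendix A contains the full proof. The thresholds define a box. We approximate the achievable vectors by a polytope, obtained from policies that are arbitrary for exponentially many steps and have a simple form afterwards. Every point in its relative interior is achievable.

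If the relative interiors of the polytope and the box are disjoint, an LP finds a separating direction. We round this direction so that its optimal actions stabilize within the chosen horizon. The rounded direction then separates the box from all achievable vectors. Either the separation is strict and we reject, or we restrict both sets to a hyperplane and repeat. Each repetition lowers the dimension and multiplies the horizon by at most an exponential factor. ∎

## 5 Complexity

**Theorem 2.** *Fix a rational $\lambda\in(0,1)$. Given an MDP, a list of steady-state constraints and one discounted constraint with factor $\lambda$, it is EXPTIME-complete to decide whether some policy satisfies them all.*

*Hardness holds even if every policy almost surely reaches an absorbing state, each steady-state constraint prescribes the frequency of one absorbing state, and the steady-state constraints alone are satisfiable.*

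### 5.1 Computing until a Deadline

For an MDP $\mathcal H$, a payoff $v:S\to[-1,1]$ and a horizon $N$, let
$$V=\max_\sigma\mathbb E^\sigma[v(S_N)].$$

**Lemma 1.** *It is EXPTIME-hard to distinguish $V>0$ from $V<0$, where $N=2^hD$ and $h,D$ are given in unary. Moreover, $D$ may be required to exceed any fixed constant.*

Value iteration will simulate a program up to an additive offset. The offset grows whenever the program reads its tape, by an amount that depends on the tape contents. The program therefore computes this amount while it writes the tape, and compensates for it in advance.

*Proof.* **Sweeps.** Fix a one-tape Turing machine with tape alphabet $\{-1,1\}$ that decides an EXPTIME-complete language in exponential time. For a given input, choose $n$ polynomial in its length such that the machine uses fewer than $2^n$ steps and cells.

We simulate it by $2^n$ *sweeps* over $2^n$ cells, in alternating directions. Initially every cell holds $1$. A sweep consists of $2^n$ *rounds*, each of which reads and overwrites one cell. The first sweep writes the input, and each later sweep performs one step of the machine, if it has not halted.

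The round counter, head position and machine state fit into polynomially many control bits with values $\pm1$. A polynomial-size circuit maps these and the bit read to the new control bits and the bit written. One control bit signals that the round just executed completed a sweep. Another, $\mathit{acc}$, equals $1$ after all $4^n$ rounds iff the input is accepted.

**Instructions and charges.** Define
$$u\star u'=\operatorname{sgn}(uu')\min(|u|,|u'|),$$
so that
$$\max(|u|,|u'|)\pm (u\star u')=|u\pm u'|. \tag{1}$$
We use rational registers $z=(z_1,z_2,\dots)$, where $z_1$ always holds $1$. There are two kinds of instructions, each with an associated *charge*. Here $\ell,u,u'$ are linear forms in $z$.

- The instruction $z_i\leftarrow\ell(z)$ has charge $0$.
- The instruction $z_i\leftarrow u(z)\star u'(z)$ *with refund* $\ell$ has charge $\max(|u(z)|,|u'(z)|)-\ell(z)$.

If $b=\pm1$ and $|u|\le1$, then $b\star u=bu$, and with refund $1$ the charge is $0$. So multiplication by a bit is free of charge. So are Boolean gates, which are linear combinations of $1,b,b',bb'$. So is selection between $u,u'\in[-1,1]$ according to a bit $b$, using $(u+u')/2+b(u-u')/2$.

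**The program for one round.** Register $x$ holds the stack of cells still to be read, and $y$ holds the stack of cells written in this sweep. A stack of ones, including the empty stack, has code $1$. Pushing $b$ onto a stack with code $y$ gives $(y+2b)/3$. Every code thus has absolute value in $[1/3,1]$, and its sign is the top bit. Initially $x=y=1$, and two further registers $e,q$ are $0$. A round is:

1. $b\leftarrow(3x)\star1$ with refund $3-3e$.
2. $x\leftarrow3x-2b$ and $e\leftarrow0$.
3. Evaluate the circuit, obtaining the new control bits and the bit $b'$ to be written.
4. $y\leftarrow(y+2b')/3$, and then $q\leftarrow1-b'y+\omega q$.
5. If the sweep is complete, $(x,e,y,q)\leftarrow(y,q,1,0)$.

With scratch registers, initially $0$, this is a sequence of polynomially many instructions. Let $D$ be their number, padded as required. It does not depend on the coefficient $\omega$, and we set $\eta=1/10$ and $\omega=\eta^D$.

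In line 4 we have $1-b'y=1-|y|\in[0,2/3]$, so $q\in[0,1]$. All registers therefore stay in $[-1,1]$, and only line 1 can have a nonzero charge. That charge is $3(e-(1-|x|))$.

Let $x_0,\dots,x_{2^n-1}$ be the values of $x$ at the starts of the rounds of a sweep other than the first. They are the values that line 4 gave to $y$ in the previous sweep, in reverse order. Hence the sweep starts with
$$e=\sum_{i<2^n}\omega^i(1-|x_i|),$$
and its other rounds start with $e=0$. Consequently,
$$\sum_{i<2^n}\omega^i\cdot(\text{charge in round $i$ of the sweep})=0. \tag{2}$$
This also holds for the first sweep, where every round starts with $x=1$ and $e=0$.

**The MDP.** Consider an instruction with register update $F$ and charge $\chi$. For every register $i$ and either sign, $\chi(z)\pm F_i(z)$ is a maximum of at most four linear forms. For the target register of a $\star$-instruction this is (1). In all other cases it is immediate. In our program, the absolute values of the coefficients of each such form sum to at most $10$.

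The states of $\mathcal H$ are $(j,i,\pm)$, where $j$ is taken modulo $D$ and $i$ is a register. State $(j+1,i,\pm)$ has one action for each linear form $\ell$ in the expression $\chi\pm F_i$ of instruction $j+1$. This action moves to $(j,i',\operatorname{sgn}\ell_{i'})$ with probability $\eta|\ell_{i'}|$, for each register $i'$. The remaining probability is split equally between $(j,1,+)$ and $(j,1,-)$. The initial state is $(0,\mathit{acc},+)$.

Let $z^t$ be the register contents after $t$ instructions, and let $\chi_t$ be the charge of the $t$-th instruction executed. Set $v(j,i,\pm)=\pm z^0_i$, and let $V_t$ be the optimal value with horizon $t$. We claim that
$$V_t(t,i,\pm)=\mu_t\pm\eta^tz^t_i,\qquad\text{where }\mu_t=\sum_{t'=1}^t\eta^{t'}\chi_{t'} .$$
This holds for $t=0$. If it holds for $t$, then the action for $\ell$ has value $\mu_t+\eta^{t+1}\ell(z^t)$, and maximizing over the actions gives the claim for $t+1$.

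Take $h=2n$ and $N=2^hD$. Since $\omega=\eta^D$, equation (2) gives $\mu_N=0$. Thus $V=\eta^N$ if the input is accepted, and $V=-\eta^N$ otherwise. ∎

### 5.2 Creating the Deadline

Put $\gamma=\lambda^2$. A *supplier* is an MDP in which each action continues the process with probability at most $\lambda$ and ends it otherwise. Each action has an output and a cost. The *output* of a policy is the expected undiscounted sum of outputs. Its *cost* is the expected $\gamma$-discounted sum of costs.

**Power functions.** For an integer $a\ge1$, the supplier $W_a$ has one state and two actions, both continuing with probability $\lambda^a$. *Work* has output and cost $1-\lambda^a$, and *idle* has output and cost $0$.

At time $t$, a policy can produce any expected amount up to $\lambda^{at}-\lambda^{a(t+1)}$, at unit cost $\gamma^t$. The least cost $f_a(x)$ of output $x\in[0,1]$ is attained by working as late as possible. So $f_a$ is convex, has slope $\gamma^t$ on $[\lambda^{a(t+1)},\lambda^{at}]$, and satisfies
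$$f_a(\lambda^{at})=c_a\lambda^{(a+2)t},\qquad c_a=\frac{1-\lambda^a}{1-\lambda^{a+2}}\in(0,1).$$

Define positive constants, depending only on $\lambda$, by
$$\kappa=\frac{1-\gamma c_4}{c_1},\qquad\kappa'=\frac{c_2}{1-c_6},\qquad\kappa''=1+\frac{2(1-\gamma)}{c_2}.$$
Take an instance from Lemma 1 and put $\xi_i=\gamma^{2^iD}$. Then $\xi_{i+1}=\xi_i^2$ and $\xi_h=\gamma^N$. We choose $D$ large enough that
$$\xi_0\,(4+\kappa+\kappa'+\kappa'')\le1-\gamma. \tag{3}$$
We will use the following supporting lines.

| Function | Point | Value | Slope |
|---|---|---|---|
| $f_1$ | $\xi_i$ | $c_1\xi_i^3$ | $\xi_i^2$ |
| $f_2$ | $\xi_i$ | $c_2\xi_i^2$ | $\xi_i$ |
| $f_4$ | $\xi_i^2$ | $c_4\xi_i^3$ | any number in $[\xi_i,\xi_i/\gamma]$ |
| $f_6$ | $\xi_i^3$ | $c_6\xi_i^4$ | $\xi_i$ |

The function $f_2$ coincides with its supporting line on $[\gamma\xi_i,\xi_i]$.

**The computing supplier.** Choose an integer $g\ge1$, depending only on $\lambda$, such that $\alpha=\lambda^{2^{g+2}-2}$ satisfies $3\alpha<1-\gamma$. Put $m=h+g$, so that $(\alpha\gamma)^N=\xi_m^2$.

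Obtain a supplier $\mathcal H'$ from $\mathcal H$ by multiplying all transition probabilities by $\alpha$. These actions have output and cost $0$. In each state $s$, add an action *stop* that ends the process, with output $2+v(s)$ and cost $\gamma(2+v(s))$.

Define the *profit* of a policy in $\mathcal H'$ as $\xi_h$ times its output, minus its cost. Stopping in $s$ at time $t$ contributes
$$(2+v(s))(\gamma^N-\gamma^{t+1}).$$
For $t<N$ this is at most $0$. For $t\ge N$ it is at least $(1-\gamma)\gamma^N$, whereas continuing earns at most $3\alpha\gamma^N$, which is less. So every profit-maximizing policy stops exactly at time $N$, if the process lasts that long. The maximal profit is
$$\Pi=(1-\gamma)(2+V)\,\xi_m^2, \tag{4}$$
and a policy attaining it has output in $[0,3\alpha^N]\subseteq[0,3\xi_h^3]$.

**The chain.** We now run $4m+2$ separate suppliers and link their outputs by linear equations. One is $\mathcal H'$, whose output we call $o$. For each $i=0,\dots,m-1$ there are four more:

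| Supplier | Costs multiplied by | Required output |
|---|---|---|
| $W_1$ | $\kappa$ | $x_i$ |
| $W_2$ | $1$ | $x_i-x_{i+1}-\kappa'y_i-o\,\mathbf 1_{i=h}$ |
| $W_4$ | $\gamma$ | $x_{i+1}$ |
| $W_6$ | $\kappa'$ | $y_i$ |

The last is a copy of $W_2$ with costs multiplied by $\kappa''$ and required output $x_m$. We fix $x_0=\xi_0$, and the other $x_i$ and $y_i$ are free. Eliminating them leaves $J=2m+1$ linear equations between outputs. Only $\xi_0$, and no later $\xi_i$, occurs in this description, so it has polynomial size.

Intuitively, $W_2$ turns the quantity $\xi_i$ into the price $\xi_i$, and $W_4$ responds to that price with the quantity $\xi_i^2$. The suppliers $W_1$ and $W_6$ cancel the resulting terms in the total cost.

**Lemma 2.** *The equations can be satisfied, and the minimum total cost subject to them is*
$$c_2\xi_0^2-(1-\gamma)\,\xi_m^2\,V .$$

*Proof.* Consider policies satisfying the equations. Write $x_i=\xi_i+\Delta_i$ and $y_i=\xi_i^3+\Gamma_i$, so $\Delta_0=0$. By the supporting lines, the four costs at level $i$ are at least, respectively,
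$$\begin{aligned}
&\kappa c_1\xi_i^3+\kappa\xi_i^2\Delta_i,\\
&c_2\xi_i^2+\xi_i\big(\Delta_i-\xi_i^2-\Delta_{i+1}-\kappa'\xi_i^3-\kappa'\Gamma_i-o\,\mathbf 1_{i=h}\big),\\
&\gamma c_4\xi_i^3+s_i\Delta_{i+1},\\
&\kappa'c_6\xi_i^4+\kappa'\xi_i\Gamma_i,
\end{aligned}$$
for any $s_i\in[\gamma\xi_i,\xi_i]$. The last copy of $W_2$ costs at least $\kappa''c_2\xi_m^2+\kappa''\xi_m\Delta_m$. Choose
$$s_i=\xi_i-\xi_{i+1}-\kappa\xi_{i+1}^2\quad(i<m-1),\qquad s_{m-1}=\xi_{m-1}-\kappa''\xi_m .$$
These slopes are admissible by (3).

When we add the bounds, all terms in $\Delta_i$ and $\Gamma_i$ cancel. The constant terms at level $i$ sum to
$$c_2\xi_i^2+(\kappa c_1-1+\gamma c_4)\xi_i^3-\kappa'(1-c_6)\xi_i^4=c_2\xi_i^2-c_2\xi_{i+1}^2,$$
which telescopes. The term $-\xi_ho$ and the cost of $\mathcal H'$ together equal minus its profit. By (4), the total cost is therefore at least
$$c_2\xi_0^2+(\kappa''-1)c_2\xi_m^2-\Pi=c_2\xi_0^2-(1-\gamma)\xi_m^2V.$$

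For equality, set all $\Delta_i$ and $\Gamma_i$ to $0$. Use a profit-maximizing policy in $\mathcal H'$ and cheapest policies elsewhere. The output required from $W_2$ at level $i$ lies between $\xi_i-\xi_i^2-(\kappa'+3)\xi_i^3$ and $\xi_i$. By (3) it lies in $[\gamma\xi_i,\xi_i]$, so it can be produced and every bound above is tight. ∎

### 5.3 From Equations to Steady-State Constraints

*Proof of Theorem 2.* Membership follows from Theorem 1. For hardness, we combine the $L=4m+2$ suppliers into one MDP. Its initial action enters each supplier with probability $1/L$. Each continuing transition of a supplier passes through a new intermediate state with a single action, so supplier time $t$ becomes time $2t+1$.

The reward of a supplier action is minus its cost, and all other rewards are $0$. The $\lambda$-discounted reward is then $-\lambda/L$ times the total cost. Policies in different suppliers can be chosen independently.

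Write the $j$-th equation as $\sum_a u_j(a)n_a=b_j$, where $n_a$ is the expected number of uses of $a$, given that its supplier is entered. Let $\tau(a)\ge1-\lambda$ be the probability that $a$ ends the process. Distribute this probability over new absorbing states $(j,\pm)$, for $1\le j\le J$, by
$$\delta(a)(j,\pm)=\frac{\tau(a)}{2J}\pm\varepsilon u_j(a).$$
Here $\varepsilon=(1-\lambda)/(2JU)$, and $U\ge1$ bounds all $|u_j(a)|$ and $|b_j|$. Every policy is absorbed almost surely, and the frequency of $(j,+)$ is
$$\frac1{2J}+\frac{\varepsilon}{L}\sum_au_j(a)n_a .$$
So the $j$-th equation is equivalent to prescribing the frequency $1/(2J)+\varepsilon b_j/L$ for that state.

Take the reward threshold $R=-\lambda c_2\xi_0^2/L$. By Lemma 2, the optimal reward under the steady-state constraints exceeds $R$ if $V>0$, and is below $R$ if $V<0$. The construction takes polynomial time, so Lemma 1 completes the proof. ∎

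**Corollary 1.** *Satisfiability of a list of discounted constraints is EXPTIME-complete. Hardness holds when one constraint has factor $1/8$ and all others have factor $1/2$.*

*Proof.* Take $\lambda=1/2$ in Lemma 2. Divide all continuing probabilities by $\lambda$, and send the remaining probability to a sink without rewards. Outputs become $\lambda$-discounted sums, and costs become $\lambda^3$-discounted sums. Join the suppliers by an initial random choice, rescale the thresholds accordingly, and write each equation as two inequalities. The upper bound is Theorem 1. ∎

**Corollary 2.** *Given an MDP, a reward $r$, a threshold $R$ and a horizon $N$ in binary, it is EXPTIME-complete to decide whether $\max_\sigma\mathbb E^\sigma[\sum_{t<N}r(A_t)]\ge R$.*

*Proof.* Value iteration gives the upper bound. For hardness, use Lemma 1 with $R=-v(\hat s)$ and $r(a)=\delta(a)v-v(s)$ for $a\in\mathit{Act}(s)$. ∎

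## 6 Discussion

- **Memory.** Optimal policies can need exponential memory, even with stochastic updates. In our instances, an optimal policy must maximize the profit in $\mathcal H'$. It therefore plays *stop* with positive probability, but never before time $N$. A policy with $M$ memory states that can play an action at all can play it within $M|S|$ steps. Hence $M\ge N/|S|\ge 4^n/|S|$, while the instance has size polynomial in $n$.
- **Approximation.** The gap in our reduction is doubly exponentially small, so it gives no hardness of approximation. For a fixed discount factor and rewards bounded by $1$, truncation after $O(\log(1/\varepsilon))$ steps changes the discounted reward by at most $\varepsilon$. Unrolling these steps thus remains a reasonable way to extend the LP of Křetínský [2021] approximately.
- **Finite-horizon rewards.** Theorem 1 also holds with constraints on expected rewards over binary horizons. In Appendix A, start with a restriction whose length is the largest horizon, and include these rewards in the backward induction of Lemma 4.
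- **LTL.** For each fixed formula, Theorem 1 applies directly. If the formula is part of the input, translating it to a Rabin automaton gives a 3EXPTIME upper bound, and the problem is 2EXPTIME-hard [Courcoubetis and Yannakakis, 1995]. We do not close this gap.

## Appendix A: Proof of Theorem 1

Notation in this appendix is independent of Section 5. Replace the MDP by its product with the automaton. Acceptance then depends only on the states visited infinitely often. Call a rational vector *short* if its bit size is bounded by a fixed polynomial in the input size.

### A.1 Outcomes

For an end component $C$, let $\mathrm{Freq}(C)$ be the polytope of distributions $x$ on its actions that satisfy
$$\sum_ax_a\delta(a)(s)=\sum_{a\in\mathit{Act}(s)}x_a\qquad\text{for all }s.$$
An *ending* is a pair $e=(C,x)$, where $x$ is a vertex of $\mathrm{Freq}(C)$. Its payoff vector $y(e)$ lists the acceptance bit of $C$, the frequencies under $x$ of the constrained propositions, and the mean reward under $x$. These vectors are short, and all endings can be listed in exponential time.

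A *labelled policy* is a policy together with a random ending $e=(C,x)$ such that, almost surely, $C$ consists of the states and actions occurring infinitely often. It is *faithful* if, in addition, the action frequencies almost surely converge to $x$. Its *outcome* $o\in\mathbb R^d$ consists of $\mathbb E[y(e)]$ and the expected discounted rewards.

The thresholds of the specification, together with trivial bounds on the coordinates, define a bounded box $Z$ with short vertices. We reject if $Z$ is empty.

**Lemma 3.**

1. *If the specification is satisfiable, some labelled policy has its outcome in $Z$.*
2. *A faithful labelled policy with outcome in $Z$ satisfies the specification.*
3. *Every ending $(C,x)$ can be realized faithfully from every state of $C$, using only actions of $C$.*

*Proof.* (1) Take a satisfying policy. For each $C$ that is the limit end component with positive probability, condition on that event. Along a common subsequence of horizons, the conditional expected action frequencies converge to vectors $x_C$. By the strong law for bounded martingale differences, the empirical frequencies satisfy the flow equations asymptotically on almost every run. Hence $x_C\in\mathrm{Freq}(C)$.

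Write $x_C$ as a convex combination of vertices, and draw the label accordingly. The resulting frequencies lie between the lower and upper limits of the policy. The mean reward meets its threshold by Fatou's lemma.

(2) This follows from dominated convergence.

(3) A vertex $x$ is the frequency vector of a recurrent class of a memoryless deterministic policy [Puterman, 1994]. Extend that policy so that it reaches the class from all of $C$. Play it in phases of lengths $1,2,3,\dots$. Between phases, play uniformly in $C$ until every action of $C$ has been used. These interruptions have bounded expected length, so almost surely they do not affect the frequencies. ∎

### A.2 Restrictions and Polytopes

A *restriction* $\Sigma$ of length $T_0$ consists of action sets $B_0,\dots,B_{T_0-1},B$ and a set $E$ of endings. Put $B_t=B$ for $t\ge T_0$. A labelled policy *obeys* $\Sigma$ if almost surely $A_t\in B_t$ for all $t$, and $e\in E$.

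Let $K(\Sigma)$ be the set of outcomes of labelled policies obeying $\Sigma$. Let $K^f(\Sigma)$ be the set obtained from the faithful ones. The latter is convex, since an initial random choice between policies can be implemented by a history-dependent policy.

To *trim* $\Sigma$, repeatedly delete:

- endings whose component has an action outside $B$;
- actions of $B$ at states from which no component of a remaining ending is reachable using $B$;
- actions of $B_t$ that have a successor with no action in $B_{t+1}$, including the case $B_t=B_{t+1}=B$.

An obeying policy uses deleted items with probability zero, so both outcome sets are unchanged. If $\hat s$ has no action left in $B_0$, then $K(\Sigma)$ is empty. Assume from now on that $\Sigma$ is trimmed and that this is not the case.

A *tail* is a pair $(\pi,\rho)$ of maps on the states that have an action in $B$. The map $\pi$ selects an action of $B$. The *stopping rule* $\rho$ selects either an action of $B$ or an ending in $E$ whose component contains the state. It must stop almost surely from every such state.

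The *ideal outcome* of a tail from a state has the discounted rewards of $\pi$. Its other coordinates are the Cesàro limit, over $n$, of the expected $y(e)$ obtained by following $\pi$ for $n$ steps and then $\rho$. This vector is short, because it is determined by linear systems of polynomial size. There are at most exponentially many tails.

For $T\ge T_0$, let $X_T$ be the finite set of vectors obtained as follows. Before time $T$, choose actions of $B_t$ as a function of state and time. At time $T$, choose a tail for each state and use its ideal outcome. Put $P_T=\operatorname{conv}X_T$.

The polytope $P_T$ is a projection of the usual finite-horizon flow polytope, with additional variables for the choice of tails. It grows with $T$, because prefixing a tail by one step of its own $\pi$ does not change its ideal outcome. Moreover,
$$P_T\subseteq\overline{K^f(\Sigma)}. \tag{5}$$
To see this, replace each tail by $n$ steps of $\pi$, followed by $\rho$ and then the policy of Lemma 3(3). The resulting outcomes lie in $K^f(\Sigma)$, and their Cesàro averages converge to the given point of $X_T$.

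Group the coordinates of a vector $p\in\mathbb R^d$ as $(p_0,\dots,p_k)$, according to the distinct factors $1=\lambda_0>\lambda_1>\dots>\lambda_k$. Group $0$ corresponds to $y(e)$. For $j\ge1$, let $r_j(a)$ be the vector of rewards with factor $\lambda_j$.

Fix an integer $M$ with polynomially many bits, independent of $\Sigma$, with three properties:

- **(M1)** $M\ge2^{d^2+3}$, and $\lambda_{j+1}/\lambda_j\le1-1/M$ for all $j<k$.
- **(M2)** If $o,o'$ are points of $X_T$ or vertices of $Z$, some positive multiple of $o-o'$ is an integer vector of $1$-norm less than $M^{T+1}$.
- **(M3)** Each of the short vectors defining the advantages in the next proof has the form $u/n$, with $u\in\mathbb Z^d$, $\|u\|_1\le M$ and $1\le n\le M$.

Property (M2) can be met because each time step contributes only a short factor to a common denominator.

### A.3 Regular Directions

For an integer $b\ge1$, call $p\in\mathbb R^d$ *$b$-regular* if $\|p\|_\infty\le2$ and every integer vector $u$ with $\|u\|_1\le M$ satisfies $u\cdot p=0$ or $|u\cdot p|\ge M^{-b}$. Put
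$$T(b)=T_0+M^2(b+3).$$

**Lemma 4.** *Let $p$ be $b$-regular and $T=T(b)$. Then*
$$\sup_{o\in K(\Sigma)}p\cdot o=\max_{o\in X_T}p\cdot o .$$
*The outcomes attaining the supremum form $K(\Sigma')$ for a restriction $\Sigma'$ of length $T$. For rational $p$, the supremum and $\Sigma'$ are computable in time polynomial in $T$ and the size of $p$, and exponential in the input size.*

*Proof.* Give each ending the payoff $p_0\cdot y(e)$. There is a stopping rule $\rho$ that is optimal from all states. Indeed, after adding a constant that makes all payoffs positive, an optimal memoryless deterministic rule must stop almost surely. Let $v_0$ be its value for the original payoffs.

For $a\in B\cap\mathit{Act}(s)$, define the *advantage*
$$g_0(a)=\delta(a)v_0-v_0(s)\le0 .$$
These inequalities make $v_0$ constant on each end component within $B$. Write $v_0(e)$ for its value on the component of $e$. Then $p_0\cdot y(e)\le v_0(e)$ for $e\in E$.

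Let $B^0=\{a\in B:g_0(a)=0\}$. Every state with an action in $B$ has one in $B^0$: either the action selected by $\rho$, or an action of the component in which $\rho$ stops.

For $j=1,\dots,k$, let $v_j$ be the optimal $\lambda_j$-discounted value of the reward $p_j\cdot r_j$, using only $B^{j-1}$. For all $a\in B\cap\mathit{Act}(s)$, set
$$g_j(a)=p_j\cdot r_j(a)+\lambda_j\delta(a)v_j-v_j(s),$$
and let $B^j=\{a\in B^{j-1}:g_j(a)=0\}$. Choose a memoryless deterministic $\pi$ within $B^k$. It attains every $v_j$ with $j\ge1$ and preserves the expectation of $v_0$. So the tail $(\pi,\rho)$ attains $v_0,\dots,v_k$ simultaneously.

Each $g_j(a)$ is the scalar product of $p$ with a short vector determined by $a$, $\pi$ and $\rho$. By (M3) and regularity, it is zero or has absolute value in $[M^{-b-1},2M]$. For $a\in B\setminus B^k$, the first nonzero advantage $g_j(a)$ is negative. For $t\ge T$, the later terms satisfy
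$$\sum_{j'>j}\lambda_{j'}^t|g_{j'}(a)|\le2kM\,\lambda_j^t(1-1/M)^t\le2kM^{-b-2}\lambda_j^t<M^{-b-1}\lambda_j^t .$$
Thus, for $t\ge T$, the sum $\sum_j\lambda_j^tg_j(a)$ is negative on $B\setminus B^k$ and zero on $B^k$.

Let $c_t(a)=\sum_{j\ge1}\lambda_j^t\,p_j\cdot r_j(a)$. Define $U_t=\sum_j\lambda_j^tv_j$ for $t\ge T$. For $t<T$, use backward induction:
$$U_t(s)=\max_{a\in B_t\cap\mathit{Act}(s)}\big(c_t(a)+\delta(a)U_{t+1}\big).$$
Then $G_t(a)=c_t(a)+\delta(a)U_{t+1}-U_t(s)$ is nonpositive for all $t$ and all $a\in B_t\cap\mathit{Act}(s)$. For $t\ge T$, this is because it equals $\sum_j\lambda_j^tg_j(a)$.

Under a labelled policy obeying $\Sigma$, the bounded sequence $U_t(S_t)$ converges almost surely to $v_0(e)$. Telescoping shows that its outcome satisfies
$$p\cdot o=U_0(\hat s)+\sum_{t\ge0}\mathbb E[G_t(A_t)]+\mathbb E[p_0\cdot y(e)-v_0(e)]\le U_0(\hat s).$$
The maximizing actions before time $T$, followed by $(\pi,\rho)$, give a point of $X_T$ with value $U_0(\hat s)$. Together with (5), this proves the first claim.

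Equality holds exactly when, almost surely, all actions have $G_t=0$ and the ending has $p_0\cdot y(e)=v_0(e)$. These conditions define $\Sigma'$, whose final action set is $B^k$. The construction meets the stated time bound. ∎

The next lemma uses simultaneous Diophantine approximation. For $w\in\mathbb R^d$ and an integer $Q>1$, there are an integer $1\le q\le2^{d^2}Q^d$ and an integer vector within $1/Q$ of $qw$ in the maximum norm. Existence follows from Dirichlet's theorem. For rational $w$, they can be found in time polynomial in the bit sizes of $w$ and $Q$ [Lenstra et al., 1982].

**Lemma 5.** *One can compute a number $T^*\le(T_0+1)M^{O(d)}$ with the following property. For every $w$ with $\|w\|_\infty=1$, there are $b$ with $T(b)\le T^*$ and a $b$-regular $p$ such that $p\cdot w>0$ and*
$$w\cdot o\le w\cdot o'\ \Longrightarrow\ p\cdot o\le p\cdot o' \tag{6}$$
*whenever $o,o'$ are points of $X_{T(b)}$ or vertices of $Z$. For rational $w$, they are computable in time polynomial in $T^*$ and the size of $w$, and exponential in the input size.*

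*Proof.* Define
$$b_0=1,\qquad b_{i+1}=d\,(T(b_i)+1)+1,\qquad T^*=T(b_d).$$
Let $L_i$ be the span of the integer vectors $u$ with $\|u\|_1\le M$ and $|u\cdot w|<2M^{-b_i}$. These subspaces of $\mathbb R^d$ decrease, so $L_i=L_{i+1}$ for some $i\le d$. Such an $i$ can be found by enumerating the vectors $u$.

Put $b=b_i$ and $Q=M^{T(b)+1}\ge M^{b+4}$. Choose $q$ as above, and $p$ with $qp\in\mathbb Z^d$ and $\|qp-qw\|_\infty\le1/Q$. Then $\|p\|_\infty\le2$ and $p\cdot w\ge1-d/Q>0$.

If $u$ is an integer vector with $\|u\|_1<Q$ and $w\cdot u\ge0$, then the integer $qp\cdot u$ exceeds $-1$ and is thus nonnegative. With (M2), this gives (6).

For each generator $u$ of $L_{i+1}$, property (M1) gives
$$|qp\cdot u|\le2qM^{-b_{i+1}}+M/Q\le\tfrac14+\tfrac14,$$
so $p\cdot u=0$. Hence $p$ is orthogonal to $L_{i+1}=L_i$. Every integer vector $u\notin L_i$ with $\|u\|_1\le M$ satisfies
$$|u\cdot p|\ge2M^{-b}-M/Q\ge M^{-b}.$$
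Thus $p$ is $b$-regular. ∎

**Lemma 6.** *The relative interior of $P_{T^*}$ is contained in $K^f(\Sigma)$.*

*Proof.* We first show that $P_{T^*}$ and $K(\Sigma)$ have the same affine hull. Otherwise, by (5), there is a vector $w$ with $\|w\|_\infty=1$, parallel to the affine hull of $K(\Sigma)$, whose scalar product is constant on $P_{T^*}$.

Take $p$ from Lemma 5. By (6), its scalar product is constant on $X_{T(b)}$. Both $p$ and $-p$ are $b$-regular, so by Lemma 4 it is constant on $K(\Sigma)$. This gives $p\cdot w=0$, a contradiction.

By (5), the relative interior of $P_{T^*}$ therefore lies in that of $\overline{K^f(\Sigma)}$. A convex set contains the relative interior of its closure. ∎

### A.4 The Algorithm

Start with the restriction $\Sigma_0$ of length $0$ that allows all actions and endings. We maintain a restriction $\Sigma$ and a face $Z'$ of $Z$ such that
$$K(\Sigma)\cap Z'=K(\Sigma_0)\cap Z.$$
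Initially $\Sigma=\Sigma_0$ and $Z'=Z$. Repeat the following steps.

1. Trim $\Sigma$, and reject if $\hat s$ has no action left. Otherwise construct the LP for $P=P_{T^*}$.
2. If the relative interiors of $P$ and $Z'$ meet, accept.
3. Otherwise $0$ is not in the relative interior of the Minkowski difference $P-Z'$. Find $w$ in the linear span of $P-Z'$, with $\|w\|_\infty=1$, such that $w\cdot o\le w\cdot z$ for all $o\in P$ and $z\in Z'$.
4. Compute $p$ by Lemma 5. By (6) and Lemma 4,
$$\sup_{o\in K(\Sigma)}p\cdot o\le\min_{z\in Z'}p\cdot z .$$
If the inequality is strict, reject. Otherwise replace $\Sigma$ by the restriction $\Sigma'$ of Lemma 4, and replace $Z'$ by its face minimizing $p$.

Step 4 preserves the invariant, because every common point attains both the supremum and the minimum. Acceptance is correct by Lemmas 6 and 3(2). Rejection is correct by the invariant and Lemma 3(1).

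Before the replacement in step 4, the linear span of $K(\Sigma)-Z'$ contains $w$, and $p\cdot w>0$. Afterwards that span is a subspace of the previous one and is orthogonal to $p$. Its dimension therefore drops, so there are at most $d+1$ iterations.

Each iteration multiplies $T_0+1$ by at most $M^{O(d)}$. All horizons are thus bounded by $M^{O(d^2)}$, which is singly exponential in the input size. Steps 2 and 3 are standard LP computations on a polytope given as a projection, and take time polynomial in its description. In particular, $w$ has at most exponentially many bits. Only sets of actions and endings, and a face of $Z$, are passed to the next iteration. The algorithm therefore runs in exponential time. ∎
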